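# Parameter scaling and optimal tuning of the dual-relaxed inertial ADMM for structured nonconvex and nonsmooth problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual-relaxed inertial ADMM of Liu, Wang and Dang minimizes $F(Ax)+G(y)+H(x,y)$, where $H$ has a Lipschitz gradient and $G$ is only proper and lower semicontinuous. Its parameter rule is quadratic in the Lipschitz constant $l_F$ of $\nabla F$, yet the method is also run on a problem with $l_F=\infty$. We ask how the parameters really have to depend on the smoothness of $F$.

For smooth $F$, inertia in $[0,1/2)$ and a level-bounded Kurdyka–Łojasiewicz objective, we prove convergence for every penalty $\beta>0$ and every $A$. The inertial weight $\tau$ must be at least three times the weak convexity modulus of $F$, and the proximal weight $\alpha$ must exceed a threshold governed by $(l_F+\tau)/\beta$. For convex $F$, the growth of this threshold in $l_F$ cannot be improved.

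For weakly convex $F$ with $\nu$-Hölder subgradients, $0\le\nu\le1$, suitable constant parameters and a consistent initialization give $\varepsilon$-near-stationarity in mean square after $O(\varepsilon^{-(3+\nu)/(1+\nu)})$ iterations. In the smooth case the bound is $O(\sqrt{l_F}\,\varepsilon^{-2})$ for large $l_F$. No constant parameters that keep the $x$-subproblem strongly convex on the problem class give this method a better order.

**Keywords:** ADMM; Dual-relaxed term; Inertial effect; Iteration complexity; Kurdyka–Łojasiewicz property

## 1 Introduction

Consider the problem
$$\min_{x,y}\ \Psi(x,y):=F(Ax)+G(y)+H(x,y) \tag{1.1}$$
in Euclidean spaces. Here $A$ is linear, $F$ is finite and $\sigma$-weakly convex, $G$ is proper and lower semicontinuous, and $\nabla H$ is $l_H$-Lipschitz. For smooth $F$, Boţ, Csetnek and Nguyen [2] treated this model through the constraint $Ax=z$ and the augmented Lagrangian
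$$L_\beta(x,y,z,u)=F(z)+G(y)+H(x,y)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2 .$$

Liu, Wang and Dang [11] added an inertial proximal term, with weight $\tau$ and inertia $\theta$, to all three subproblems. They also inserted a second relaxed term, with the same weight, into the multiplier update (Algorithm 3.1 below). Their rule for the penalty $\beta$ and the proximal weight $\alpha$ is
$$\beta>\frac{3(1+\tau)l_F^2+2\tau+2\tau\theta^2}{(1-2\theta)\tau},\qquad \alpha>12\beta(1+\tau)\|A\|^2-2(1-2\theta)\tau. \tag{1.2}$$
However, their second experiment takes for $F$ the SCAD penalty, which is not differentiable. This raises a question: *how must the parameters of the dual-relaxed method depend on the smoothness of $F$, and what can its best tuning achieve?*

The standard analyses of nonconvex ADMM [7, 15] bound the multiplier step by $l_F$ times a primal step, so they need a penalty at least of order $l_F$. That order is necessary when the other constrained block is an arbitrary nonconvex function [14]. In (1.1), the arbitrary function $G$ does not enter the constraint, and we show that this changes the answer.

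Several other results are close to our question. For convex $F$, with $\tau=0$ and no $y$-block, the method is a preconditioned Chambolle–Pock iteration; see [18] for that iteration on weakly convex–strongly concave problems. For nonsmooth $F$, fixed-parameter ADMM converges under a subtransversality condition [10]. Dual regularization with Nesterov extrapolation finds $\varepsilon$-KKT points, a weaker notion than the one used here, in $O(\varepsilon^{-5/2})$ iterations [9].

For near-stationarity, the orders $\sqrt{l_F}\,\varepsilon^{-2}$ in the smooth case [3] and $\varepsilon^{-3}$ in the Lipschitz case [6, 8] are known, up to logarithms, for methods with accelerated inner loops. Those results do not allow an arbitrary nonconvex $G$. The smoothed single-loop methods in [8] need order $\varepsilon^{-4}$ iterations.

Our contributions, all for $0\le\theta<1/2$, are the following.

(1) Let $F$ be smooth and $\Psi$ a level-bounded KŁ function. If $\tau\ge3\sigma$, the method converges for every $\beta>0$ once $\alpha$ satisfies (3.3) (Theorem 3.2). This is false without the second relaxed term (Example 4.1).

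(2) Let $F$ also be convex and $\|A\|\le1$. Write $\rho$ for the weak convexity modulus of $H$ in $x$, and $\ell$ for its coupling constant. The condition on $\alpha$ then reads
$$\alpha\ \ge\ C_\theta\Big(\beta+\tau+\rho\,\frac{l_F+\tau}{\beta}+\frac{\ell^2}{\tau}\Big(\frac{l_F+\tau}{\beta}\Big)^2\Big).$$
Both terms containing $l_F$ are necessary, up to constant factors, when $l_F$ is large and $\beta\tau\ge\ell^2>0$ (Theorem 4.1).

(3) For $F$ with $\nu$-Hölder subgradients, we determine the order of the best complexity of the method for every $\nu\in[0,1]$ (Corollary 3.1 and Theorem 4.2). This assumes a consistent start and a strongly convex $x$-subproblem. The unmodified method attains the accelerated orders above, with no inner loop, smoothing, logarithmic factor or rank condition, and with arbitrary $G$. The weight $\tau$ must grow for this: if it stays at the scale of $l_H$, the best dependence on $l_F$ is $l_F^{2/3}$ (Remark 4.2).

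The main tool is a descent function evaluated at moving averages of the iterates, with memory proportional to $1+(l_F+\tau)/\beta$. Unlike the averaged proximal center of Zhang and Luo [17], these averages occur only in the proof.

Some ingredients are borrowed. Averaging subgradient inequalities over the past is the idea behind Zames–Falb multipliers [16]. Moving a quadratic term between blocks resembles the elicitation of convexity in [13]. The inexact smoothness condition is from [5], and the use of a Moreau envelope at a shifted point follows [4, 12].

Section 2 collects preliminaries. Section 3 proves convergence and the complexity bounds. Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2 Notation and preliminaries

We write $\partial$ for the limiting subdifferential. For (1.1),
$$\partial\Psi(x,y)=\big(A^T\partial F(Ax)+\nabla_xH(x,y)\big)\times\big(\partial G(y)+\nabla_yH(x,y)\big).$$
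The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. For a sequence, $\Delta v_k=v_k-v_{k-1}$.

**Definition 2.1** (Moving average) Let $m>0$, and let $(v_k)_{k\in\mathbb Z}$ be constant for $k\le1$. Its moving average is defined by $\bar v_k=v_1$ for $k\le1$ and
$$v_k=\bar v_k+m\,\Delta\bar v_k. \tag{2.1}$$

Thus $\bar v_k$ is a convex combination of the $v_j$, $j\le k$, with weights that do not depend on the sequence. Averaging commutes with delays and with $\Delta$.

**Definition 2.2** ([5]) A finite convex function $\Phi$ is $(L,\delta)$-smooth, where $L>0$ and $\delta\ge0$, if
$$\Phi(z')\le\Phi(z)+\langle p,z'-z\rangle+\tfrac L2\|z'-z\|^2+\delta\qquad\text{for all }z,z'\text{ and }p\in\partial\Phi(z).$$

For $\delta=0$, this says that $\nabla\Phi$ is $L$-Lipschitz.

**Lemma 2.1** *If $\Phi$ is $(L,\delta)$-smooth, $p\in\partial\Phi(z)$ and $p'\in\partial\Phi(z')$, then*
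$$\Phi(z')\ge\Phi(z)+\langle p,z'-z\rangle+\tfrac1{2L}\|p'-p\|^2-\delta .$$

*Proof* At the point $z'-(p'-p)/L$, compare the affine lower bound from $z$ with the quadratic upper bound from $z'$. □

**Lemma 2.2** *For $0\le\vartheta\le1$,*
$$2\langle\Delta v_k+\vartheta\Delta v_{k-1},v_k\rangle\ge\Delta\big(\|v_k\|^2+\vartheta\|v_{k-1}\|^2\big).$$

*Proof* Write $\Delta v_k+\vartheta\Delta v_{k-1}=(1-\vartheta)(v_k-v_{k-1})+\vartheta(v_k-v_{k-2})$ and use $2\langle a-b,a\rangle\ge\|a\|^2-\|b\|^2$. □

**Lemma 2.3** ([1], Uniformized KŁ property) *Let $f$ be a proper lower semicontinuous KŁ function that equals $f_*$ on a compact set $\Omega\subset\operatorname{dom}\partial f$. There are $r>0$ and a continuous concave $\varphi:[0,r)\to[0,\infty)$, of class $C^1$ on $(0,r)$, with $\varphi(0)=0$ and $\varphi'>0$, such that*
$$\varphi'(f(v)-f_*)\operatorname{dist}(0,\partial f(v))\ge1$$
*whenever $\operatorname{dist}(v,\Omega)<r$ and $f_*<f(v)<f_*+r$.*

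**Definition 2.3** (Near-stationarity) Given $\kappa>0$, put
$$R(x,y)=\inf_{x'}\big\{\kappa\|x'-x\|+\operatorname{dist}(0,\partial\Psi(x',y))\big\}.$$

As in [4, 6], a small value of $R$ means that the point is close to one with a small subgradient. The function $R$ vanishes exactly at the critical points of $\Psi$.

## 3 Algorithm and its convergence

**Algorithm 3.1** ([11]) Choose $(x_0,y_0,z_0)=(x_1,y_1,z_1)$ with $y_1\in\operatorname{dom}G$, and choose $u_1$. For $v\in\{x,y,z\}$, let $v_k^\circ=v_{k-1}-\theta\Delta v_{k-1}$. For $k\ge2$, compute
$$\begin{aligned}
y_k&\in\arg\min_y\big\{G(y)+H(x_{k-1},y)+\tau\|y-y_k^\circ\|^2\big\},\\
z_k&=\arg\min_z\big\{F(z)-\langle u_{k-1},z\rangle+\tfrac\beta2\|Ax_{k-1}-z\|^2+\tau\|z-z_k^\circ\|^2\big\},\\
x_k&=\arg\min_x\big\{H(x,y_k)+\langle u_{k-1},Ax\rangle+\tfrac\beta2\|Ax-z_k\|^2+\tfrac\alpha2\|x-x_{k-1}\|^2+\tau\|x-x_k^\circ\|^2\big\},\\
u_k&=u_{k-1}+\beta(Ax_k-z_k)-2\tau(z_k-z_k^\circ).
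\end{aligned}\tag{3.1}$$

The sign in $v_k^\circ$ is the one in [11]. We call the start *consistent* if $z_1=Ax_1$ and $u_1\in\partial F(z_1)$.

Throughout this section, $K\ge48$ is a sufficiently large absolute constant. The constants hidden in $\lesssim$ do not depend on $K$.

**Assumption A**

(i) For some $\sigma\ge0$, the function $\Phi=F+\frac\sigma2\|\cdot\|^2$ is convex and $(L,\delta)$-smooth.

(ii) The function $\Psi$ is bounded below. The numbers $\rho,\ell\in[0,l_H]$ are such that, for every $y$, $H(\cdot,y)+\frac\rho2\|\cdot\|^2$ is convex and $\nabla_yH(\cdot,y)$ is $\ell$-Lipschitz.

(iii) We have $\alpha,\beta,\tau>0$, $\tau\ge3\sigma$ and $0\le\theta<\frac12$. With $\tau_0=(1-2\theta)\tau$, there is a number $m$ such that
$$m\ge K\Big(1+\frac{L+\tau}\beta\Big), \tag{3.2}$$
$$\alpha\ge K\Big[\Big(\beta+\tau+m\sigma+\frac{m\sigma^2}\beta\Big)\|A\|^2+m\rho+\frac{m^2\ell^2}{\tau_0}\Big]. \tag{3.3}$$

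*Remark 3.1* Under Assumption A, all subproblems have solutions. If $\nabla F$ is $l_F$-Lipschitz, (i) holds with $L=l_F+\sigma$ and $\delta=0$.

The analysis in [11] assumes that $L_\beta$ is bounded below and has a bounded sublevel set. Neither can hold, because $L_\beta$ is affine and nonconstant in $u$ whenever $Ax\ne z$ and $y\in\operatorname{dom}G$. We use no result of [11].

We first record the optimality conditions. Put $c=2\tau-\sigma$ and $\vartheta=2\tau\theta/c$, so that $\tau\le c\le2\tau$ and $0\le\vartheta\le3/5$. Define
$$Pv_k=2\tau(\Delta v_k+\theta\Delta v_{k-1}),\qquad Qv_k=Pv_k-\sigma\Delta v_k=c(\Delta v_k+\vartheta\Delta v_{k-1}).$$
For $k\ge2$, the $z$- and $u$-steps give
$$g_k:=u_k-\beta A\Delta x_k\in\partial F(z_k).$$
Choose $g_1\in\partial F(z_1)$, with $g_1=u_1$ for a consistent start. Extend $x,y,z,g$ as constants to $k\le1$. Set
$$p_k=g_k+\sigma z_k\in\partial\Phi(z_k),\qquad h_k=\nabla_xH(x_k,y_k).$$
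The $x$-step (for $k\ge2$) and the $u$-step become
$$-h_k=A^T(p_k+Qz_k-\sigma z_{k-1})+(\alpha I+\beta A^TA)\Delta x_k+Px_k, \tag{3.4}$$
$$\beta(Ax_k-z_k)=\Delta p_k+Qz_k+\beta A\Delta^2x_k+e_k^0. \tag{3.5}$$
Equation (3.5) defines $e_k^0$ for all $k\in\mathbb Z$. It vanishes for $k\ge3$, and for every $k$ if the start is consistent.

Assumption A(ii) gives
$$|H(x,y)-H(x,y')-H(x',y)+H(x',y')|\le\ell\|x-x'\|\|y-y'\|. \tag{3.6}$$
Comparing $y_k$ with $y_{k-1}$ in the $y$-step, we therefore obtain, for all $x$ and $k\ge2$,
$$\Psi(x,y_k)-\Psi(x,y_{k-1})\le-\tau_0\|\Delta y_k\|^2-\tau\theta\,\Delta\big(\|\Delta y_k\|^2\big)+\ell\|x-x_{k-1}\|\|\Delta y_k\|. \tag{3.7}$$

Now take moving averages with the memory $m$ of (3.2). Let $\lambda=c(1+\vartheta)/(\beta m)$, so that $0<\lambda\le1/2$. Put $e=\overline{e^0}$ and
$$\xi=\Delta\bar x,\qquad \zeta=\Delta\bar z,\qquad \pi=\Delta\bar p,\qquad n=c\,\Delta\zeta,\qquad w=\beta A\Delta\xi+e,$$
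$$b=\beta\big(A\bar x-(1-\lambda)\bar z-\lambda z\big),\qquad t=\beta(A\xi-\zeta),\qquad q_k=\Delta\pi_k+n_k+2\vartheta n_{k-1}.$$
Averaging (3.5) gives $\beta(A\bar x-\bar z)=\pi+Q\bar z+w$. Since $Q\bar z=\beta\lambda m\zeta-\vartheta n$, it follows that
$$b_k=\pi_k+w_k-\vartheta n_k,\qquad t_k=\Delta\pi_k+n_k+\vartheta n_{k-1}+\Delta w_k. \tag{3.8}$$

Write $\Phi_k=\Phi(z_k)$. Averaging Lemma 2.1 over the pairs $(z_j,p_j)$ and applying Jensen's inequality gives
$$\bar\Phi_k\ge\Phi(z)+\langle p,\bar z_k-z\rangle+\tfrac1{2L}\|\bar p_k-p\|^2-\delta\qquad(p\in\partial\Phi(z)). \tag{3.9}$$
By (2.1), convexity and (3.9),
$$B_k:=\bar\Phi_k-\Phi_k-\langle p_k,\bar z_k-z_k\rangle=m\big(\langle p_k,\zeta_k\rangle-\Delta\bar\Phi_k\big)\ge\max\Big\{0,\frac{m^2}{2L}\|\pi_k\|^2-\delta\Big\}. \tag{3.10}$$
Progress will be measured by
$$d_k=\alpha\|\xi_k\|^2+\alpha m\|\Delta\xi_k\|^2+\tau_0\|\Delta y_k\|^2+\frac{B_k}m+\frac mL\|\pi_k\|^2+\frac m\beta\big(\|q_k\|^2+\|n_k\|^2+K\|e_k\|^2\big)$$
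and by $D_k=(d_k+d_{k-1}+d_{k-2})^{1/2}$.

**Lemma 3.1** *Suppose that Assumption A holds. For $j\in\{k-1,k\}$,*
$$\|\xi_j\|+\frac{\|x_j-\bar x_k\|}m+\frac{\|\Delta x_j\|}{\sqrt m}\lesssim\frac{D_k}{\sqrt\alpha}, \tag{3.11}$$
$$\|n_j\|+\|\Delta\pi_j\|+\|t_j\|+\sqrt K\|w_j\|\lesssim\sqrt{\frac\beta m}\,D_k,\qquad\|\pi_j\|+\|b_j\|\lesssim\sqrt{\frac\beta K}\,D_k, \tag{3.12}$$
$$\|\zeta_j\|+\frac{\|z_j-A\bar x_j\|}m\lesssim\Big(\frac{\|A\|}{\sqrt\alpha}+\frac1{\sqrt{\beta m}}\Big)D_k. \tag{3.13}$$
*Moreover,*
$$(\tau+m\sigma)\|A\|\Big(\frac{\|A\|}{\sqrt\alpha}+\frac1{\sqrt{\beta m}}\Big)\lesssim\sqrt{\frac\alpha K}. \tag{3.14}$$

*Proof* Estimate (3.11) follows from $x=\bar x+m\xi$. Since $\alpha\ge K\beta\|A\|^2$, for every $i$ we have
$$\frac m\beta\|w_i\|^2\le2m\beta\|A\|^2\|\Delta\xi_i\|^2+\frac{2m}\beta\|e_i\|^2\le\frac2Kd_i. \tag{3.15}$$
Together with the definition of $q_j$, the identities (3.8), $L/m\le\beta/K$ and $m\ge K$, this gives (3.12).

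Estimate (3.13) follows from $\zeta=A\xi-t/\beta$ and $z-A\bar x=(1-\lambda)m\zeta-b/\beta$. Finally, (3.14) follows from
$$(\tau+m\sigma)\|A\|^2\le\alpha/K,\qquad \tau\le\beta m,\qquad m\sigma^2\|A\|^2/\beta\le\alpha/K.\qquad\square$$

The next quantity replaces the value $\Phi(A\bar x_k)$. Define
$$U_k=(1-\lambda)\bar\Phi_k+\lambda\Phi_k+\tfrac1\beta\langle p_k,b_k\rangle=\Phi_k+\langle p_k,A\bar x_k-z_k\rangle+(1-\lambda)B_k. \tag{3.16}$$

**Lemma 3.2** *Suppose that Assumption A holds. Then*
$$\frac m\beta\Big(\langle\pi_k,b_k\rangle-\frac12\|b_k\|^2\Big)-\delta\ \le\ U_k-\Phi(A\bar x_k)\ \le\ B_k.$$

*Proof* The upper bound follows from (3.16) and convexity. For the lower bound, take $p\in\partial\Phi(A\bar x_k)$. Apply (3.9) to $\bar\Phi_k$ and the subgradient inequality to $\Phi_k$. Since $1-\lambda\ge1/2$,
$$U_k-\Phi(A\bar x_k)\ge\tfrac1\beta\langle p_k-p,b_k\rangle+\tfrac1{4L}\|\bar p_k-p\|^2-\delta.$$
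Insert $p_k=\bar p_k+m\pi_k$ and minimize over $\bar p_k-p$. The right-hand side is at least $\frac m\beta\langle\pi_k,b_k\rangle-\frac L{\beta^2}\|b_k\|^2-\delta$, and $L\le\beta m/2$. □

We can now define the descent function $V_k$:
$$\begin{aligned}
W_k&=G(y_k)+H(\bar x_k,y_k)-\tfrac\sigma2\|A\bar x_k\|^2,\\
T_k&=\tau\theta\|\xi_k\|^2+\tfrac m2\big(\alpha\|\xi_k\|^2+\beta\|A\xi_k\|^2\big)+m\tau\big(\|\xi_k\|^2+\theta\|\xi_{k-1}\|^2\big),\\
E_k&=W_k+U_k+T_k+\tau\theta\|\Delta y_k\|^2+\tfrac{mc}2\big(\|\zeta_k\|^2+\vartheta\|\zeta_{k-1}\|^2\big)+\tfrac m\beta\big(\tfrac38\|n_k\|^2-\tfrac12\|\pi_k\|^2\big),\\
V_k&=E_k+\tfrac1{48}(2d_k+d_{k-1})+\tfrac{Km}\beta\textstyle\sum_{j>k}\|e_j\|^2.
\end{aligned}$$
The series converges because $e_j=\frac m{m+1}e_{j-1}$ for $j\ge3$.

**Lemma 3.3** (Descent property) *Suppose that Assumption A holds. For $k\ge2$,*
$$V_k+\frac{d_k}{16}\le V_{k-1}+\frac\delta m,\qquad V_k\ge\Psi(\bar x_k,y_k)-\delta. \tag{3.17}$$
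*For a consistent start, $V_1=\Psi(x_1,y_1)$ and $d_k=0$ for $k\le1$.*

*Proof* In this proof, $\mathcal O$ denotes any quantity with $|\mathcal O|\lesssim D_k^2/\sqrt K$.

*Step 1.* Use weak convexity of $H(\cdot,y_k)$ between $\bar x_{k-1}$ and $\bar x_k$, and then between $\bar x_k$ and $x_k=\bar x_k+m\xi_k$. This gives
$$H(\bar x_k,y_k)-H(\bar x_{k-1},y_k)\le\langle h_k,\xi_k\rangle+\rho(m+\tfrac12)\|\xi_k\|^2.$$
Add (3.7) at $x=\bar x_{k-1}$. By (3.3), both $\rho m\|\xi_k\|^2$ and $\ell m\|\xi_{k-1}\|\|\Delta y_k\|$ are $\mathcal O$. Hence
$$\Delta\big(W_k+\tau\theta\|\Delta y_k\|^2\big)\le-\tau_0\|\Delta y_k\|^2+\langle h_k,\xi_k\rangle-\sigma\langle A\bar x_{k-1},A\xi_k\rangle+\mathcal O.$$
Substitute (3.4). The term $\sigma\langle z_{k-1}-A\bar x_{k-1},A\xi_k\rangle$ is $\mathcal O$ by (3.13) and (3.14). Therefore
$$\Delta\big(W_k+\tau\theta\|\Delta y_k\|^2\big)\le-\tau_0\|\Delta y_k\|^2-I_1-I_2-I_3+\mathcal O, \tag{3.18}$$
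where
$$I_1=\langle(\alpha I+\beta A^TA)\Delta x_k+Px_k,\xi_k\rangle,\qquad I_2=\langle Qz_k,A\xi_k\rangle,\qquad I_3=\langle p_k,A\xi_k\rangle.$$

*Step 2.* We have $\Delta x_k=\xi_k+m\Delta\xi_k$ and $Px_k=2\tau(\xi_k+\theta\xi_{k-1})+mP\xi_k$. Lemma 2.2 and Young's inequality give
$$I_1\ge\Delta T_k+\alpha\|\xi_k\|^2+\tfrac{\alpha m}2\|\Delta\xi_k\|^2. \tag{3.19}$$
Similarly, $Qz_k=c(\zeta_k+\vartheta\zeta_{k-1})+mQ\zeta_k$. The first summand contributes $\mathcal O$ to $I_2$, by (3.13) and (3.14). For the second, use $A\xi_k=\zeta_k+t_k/\beta$ and $Q\zeta_k=n_k+\vartheta n_{k-1}$. Lemma 2.2, (3.8) and (3.12) yield
$$I_2\ge\tfrac{mc}2\Delta\big(\|\zeta_k\|^2+\vartheta\|\zeta_{k-1}\|^2\big)+\tfrac m\beta\langle n_k+\vartheta n_{k-1},\Delta\pi_k+n_k+\vartheta n_{k-1}\rangle+\mathcal O. \tag{3.20}$$

*Step 3.* By the definition of $b$,
$$A\xi_k=(1-\lambda)\zeta_k+\lambda\Delta z_k+\Delta b_k/\beta.$$
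Use (3.10), the inequality $\langle p_k,\Delta z_k\rangle\ge\Delta\Phi_k$, and the identity $\langle p_k,\Delta b_k\rangle=\Delta\langle p_k,b_k\rangle-\langle\Delta p_k,b_{k-1}\rangle$. They give
$$I_3\ge\Delta U_k+\frac{B_k}{2m}-\frac1\beta\langle\pi_k+m\Delta\pi_k,b_{k-1}\rangle.$$
By (3.12), both $\frac1\beta\langle\pi_k,b_{k-1}\rangle$ and $\frac m\beta\langle\Delta\pi_k,w_{k-1}\rangle$ are $\mathcal O$. Hence (3.8) gives
$$I_3\ge\Delta\Big(U_k-\frac m{2\beta}\|\pi_k\|^2\Big)+\frac{B_k}{2m}+\frac m\beta\Big(\frac12\|\Delta\pi_k\|^2+\vartheta\langle\Delta\pi_k,n_{k-1}\rangle\Big)+\mathcal O. \tag{3.21}$$

*Step 4.* The two quadratic forms in $\Delta\pi_k,n_k,n_{k-1}$ in (3.20) and (3.21) add up to $m/\beta$ times
$$\tfrac12\|q_k\|^2+\tfrac12\|n_k\|^2-\vartheta^2\|n_{k-1}\|^2\ \ge\ \tfrac12\|q_k\|^2+\tfrac18\|n_k\|^2+\tfrac38\Delta\big(\|n_k\|^2\big).$$
Here we used $\vartheta^2\le9/25<3/8$. By (3.10),
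$$\frac{B_k}{2m}\ge\frac{B_k}{4m}+\frac m{8L}\|\pi_k\|^2-\frac\delta m.$$
Combining (3.18)–(3.21), we obtain
$$\Delta E_k\le-\frac{d_k}8+\frac{Km}\beta\|e_k\|^2+\frac\delta m+\mathcal O.$$
Take $K$ so large that this $\mathcal O$ is at most $D_k^2/48$. The first inequality in (3.17) follows.

*Step 5.* Lemma 3.2, (3.8) and (3.15) give
$$E_k-\Psi(\bar x_k,y_k)+\delta\ge\frac m\beta\Big(\frac38\|n_k\|^2-\frac12\|w_k-\vartheta n_k\|^2\Big)\ge-\frac m\beta\|w_k\|^2\ge-\frac2Kd_k.$$
Since $K\ge48$, the second inequality in (3.17) follows. For a consistent start, all increments, as well as $b_k$, $e_k$ and $B_k$, vanish for $k\le1$. □

**Theorem 3.1** (Boundedness and subsequence convergence) *Suppose that Assumption A holds with $\delta=0$ and that $\Psi$ has bounded sublevel sets. Then:*

*(i) The sequence $(x_k,y_k,z_k,u_k)$ is bounded.*

*(ii) Every cluster point satisfies $0\in\partial\Psi(x^*,y^*)$, $z^*=Ax^*$ and $u^*=\nabla F(z^*)$.*

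*(iii) At every cluster point, $\Psi(x^*,y^*)=V_\infty:=\lim_k V_k$.*

*Proof* By Lemma 3.3, $V_k$ decreases to a finite limit, $\sum_k d_k<\infty$, and $\Psi(\bar x_k,y_k)\le V_1$. By Lemma 3.1, the vectors
$$x_k-\bar x_k,\quad z_k-A\bar x_k,\quad u_k-\nabla F(z_k),\quad \Delta x_j,\quad\Delta y_j,\quad\Delta z_j=\zeta_j+mn_j/c\qquad(j=k-1,k)$$
are $O(D_k)$. Here the constants may depend on the data and the parameters. This proves (i).

The $y$-step gives
$$-Py_k-\nabla_yH(x_{k-1},y_k)\in\partial G(y_k). \tag{3.22}$$
Combine this with (3.4) and the Lipschitz continuity of $\nabla F$ and $\nabla H$. Also use the upper bound in Lemma 3.2 and the geometric decay of $e_k$. For some $C>0$ and all $k\ge2$, we get
$$\operatorname{dist}(0,\partial\Psi(\bar x_k,y_k))\le CD_k,\qquad0\le V_k-\Psi(\bar x_k,y_k)\le CD_k^2. \tag{3.23}$$
Along a subsequence converging to $(x^*,y^*,z^*,u^*)$, comparison with $y^*$ in the $y$-step gives $\limsup G(y_k)\le G(y^*)$. Lower semicontinuity then gives $G(y_k)\to G(y^*)$ along this subsequence. Statements (ii) and (iii) follow from (3.23) and the closedness of $\partial\Psi$. □

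**Theorem 3.2** (Convergence of the whole sequence) *Under the hypotheses of Theorem 3.1, suppose that $\Psi$ is a KŁ function. Then $(x_k,y_k,z_k,u_k)$ has finite length, and $(x_k,y_k)$ converges to a critical point of $\Psi$.*

*Proof* Put $r_k=V_k-V_\infty$. If some $r_k$ vanishes, then $d_j=0$ for $j>k$ and we are done. Otherwise, apply Lemma 2.3 to the cluster set of $(\bar x_k,y_k)$, and let $k$ be large.

If $\Psi(\bar x_k,y_k)-V_\infty\ge r_k/2$, then (3.23) and the concavity of $\varphi$ give $CD_k\varphi'(r_k/2)\ge1$. If not, (3.23) gives $r_k\le2CD_k^2$. In both cases the concave function $\psi(r)=2\varphi(r/2)+2\sqrt r$ satisfies $C'D_k\psi'(r_k)\ge1$, for a constant $C'$. Thus
$$d_{k+1}\le16(r_k-r_{k+1})\le16C'D_k\big(\psi(r_k)-\psi(r_{k+1})\big),$$
and therefore
$$\sqrt{d_{k+1}}\le\tfrac14\big(\sqrt{d_k}+\sqrt{d_{k-1}}+\sqrt{d_{k-2}}\big)+16C'\big(\psi(r_k)-\psi(r_{k+1})\big).$$
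Summation gives $\sum_kD_k<\infty$. For $k\ge3$, the increments of $(x_k,y_k,z_k,u_k)$ are $O(D_k)$, which proves the claim. □

We turn to complexity. The function $F$ may now be nonsmooth, and neither the KŁ property nor bounded sublevel sets are needed.

**Theorem 3.3** (Complexity) *Suppose that Assumption A holds, the start is consistent, and $\Psi(x_1,y_1)-\inf\Psi\le\Gamma$. Let $\kappa>0$ satisfy*
$$\kappa\ge l_H+\sigma\|A\|^2,\qquad\alpha\ge K\big(m\kappa+\tau^2/\tau_0\big). \tag{3.24}$$
*Then, for every integer $N\ge m$,*
$$\mathcal R_N:=\frac1N\sum_{k=2}^{N+1}R(x_k,y_k)^2\ \lesssim\ \frac{\alpha\Gamma}N+\frac{\alpha\delta}m .$$

*Proof* In this proof $C$ denotes absolute constants. Lemma 3.3 and $N\ge m$ give
$$\sum_{k=2}^{2N+1}D_k^2\lesssim\Gamma+N\delta/m. \tag{3.25}$$

*Step 1: a shifted sequence.* Put $\tau_1=2\tau(1+\theta)$ and
$$\mathcal M=(\alpha+\tau_1)I+(\beta+\tau_1)A^TA.$$
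Then $\alpha I\preceq\mathcal M\preceq2\alpha I$. Write $\|v\|_{\mathcal M}^2=\langle v,\mathcal Mv\rangle$, and define $X_k$ by
$$\mathcal MX_k=(\alpha I+\beta A^TA)x_k+2\tau(x_k+\theta x_{k-1})+2\tau A^T(z_k+\theta z_{k-1}).$$
We have $X_1=x_1$, and (3.4) says that
$$\mathcal M\Delta X_k=-\eta_k,\qquad\eta_k:=h_k+A^Tg_k.$$
Let $o_k=X_k-\bar x_k$. Subtract $\mathcal M\bar x_k$ from the definition of $\mathcal MX_k$ and apply Lemma 3.1. Also note that
$$\tau\|A\|\|\Delta z_j\|\le\|A\|\big(\tau\|\zeta_j\|+m\|n_j\|\big)\lesssim\sqrt{\alpha m}\,D_k\qquad(j=k-1,k).$$
We obtain
$$\|o_k\|\lesssim\frac{mD_k}{\sqrt\alpha},\qquad\|\Delta X_k\|\lesssim\sqrt{\frac m\alpha}\,D_k. \tag{3.26}$$
Since $\Delta X_k=\Delta o_k+\xi_k$, it follows that
$$-\langle\eta_k,o_k\rangle=\langle\mathcal M(\Delta o_k+\xi_k),o_k\rangle\le\tfrac12\Delta\big(\|o_k\|_{\mathcal M}^2\big)+CmD_k^2. \tag{3.27}$$

*Step 2: $\eta_k$ is an approximate subgradient at $\bar x_k$.* By convexity, (3.16), Lemma 3.2 and (3.12), every $x$ satisfies
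$$\Phi(Ax)\ge\Phi_k+\langle p_k,Ax-z_k\rangle\ge\Phi(A\bar x_k)+\langle A^Tp_k,x-\bar x_k\rangle-\delta-CmD_k^2.$$
The function $H(\cdot,y_k)-\frac\sigma2\|A\cdot\|^2$ has a $\kappa$-Lipschitz gradient. Adding $A^Tp_k$ to its gradient at $\bar x_k$ gives
$$\eta_k+\big(\nabla_xH(\bar x_k,y_k)-h_k\big)+\sigma A^T(z_k-A\bar x_k).$$
The last two terms have norm at most $C\sqrt\alpha D_k$, by (3.24) and Lemma 3.1. Hence
$$\langle\eta_k,x-\bar x_k\rangle\le\Psi(x,y_k)-\Psi(\bar x_k,y_k)+\tfrac\kappa2\|x-\bar x_k\|^2+C\sqrt\alpha D_k\|x-\bar x_k\|+\delta+CmD_k^2. \tag{3.28}$$

*Step 3: descent of an envelope.* Let $\hat x_k$ attain
$$\Lambda_k=\min_x\Big\{\Psi(x,y_k)+\frac1{2m}\|x-X_k\|_{\mathcal M}^2\Big\},$$
and put $Z_k=\frac{\sqrt\alpha}m\|\hat x_k-X_k\|$. Fix $k\ge2$ and abbreviate $\hat x=\hat x_{k-1}$, $Z=Z_{k-1}$ and $D=D_k$. By (3.11) and (3.26),
$$\|\bar x_k-X_{k-1}\|\lesssim\frac{mD}{\sqrt\alpha},\qquad\|\hat x-\bar x_k\|+\|\hat x-x_{k-1}\|\lesssim\frac{m(Z+D)}{\sqrt\alpha}.$$
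Testing $\Lambda_k$ at $\hat x$ and using (3.7) and (3.3), we get
$$\Delta\big(\Lambda_k+\tau\theta\|\Delta y_k\|^2\big)\le\tfrac1m\langle\eta_k,\hat x-\bar x_k\rangle-\tfrac1m\langle\eta_k,o_k\rangle+CD(Z+D).$$
The minimality of $\hat x$ and (3.6) give
$$\Psi(\hat x,y_k)-\Psi(\bar x_k,y_k)\le-\tfrac m2Z^2+CmD^2+CD(Z+D).$$
Combine these two estimates with (3.27), and with (3.28) at $x=\hat x$. The term $\frac\kappa{2m}\|\hat x-\bar x_k\|^2$ is at most $C(Z+D)^2/K$. For large $K$, Young's inequality yields
$$\Delta\Big(\Lambda_k+\tau\theta\|\Delta y_k\|^2-\frac{\|o_k\|_{\mathcal M}^2}{2m}\Big)\le-\frac14Z_{k-1}^2+CD_k^2+\frac\delta m. \tag{3.29}$$

*Step 4: summation.* Choose $N'\in\{N+2,\dots,2N+1\}$ with the smallest $D_{N'}$. By (3.25), (3.26) and $m\le N$,
$$\|o_{N'}\|_{\mathcal M}^2/m\lesssim mD_{N'}^2\lesssim\Gamma+N\delta/m.$$
Sum (3.29) over $2\le k\le N'$. Since $o_1=0$, $\Lambda_1\le\Psi(x_1,y_1)$ and $\Lambda_{N'}\ge\inf\Psi$, we obtain
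$$\sum_{k=2}^{N+1}Z_k^2\lesssim\Gamma+N\delta/m.$$
By (3.22) and the definition of $\hat x_k$,
$$\Big(\tfrac1m\mathcal M(X_k-\hat x_k),\ \nabla_yH(\hat x_k,y_k)-\nabla_yH(x_{k-1},y_k)-Py_k\Big)\in\partial\Psi(\hat x_k,y_k).$$
By (3.24), the norm of this vector and $\kappa\|\hat x_k-x_k\|$ are both at most $C\sqrt\alpha(Z_k+D_k)$. Thus $R(x_k,y_k)^2\lesssim\alpha(Z_k^2+D_k^2)$, and the theorem follows. □

Fix $\nu\in[0,1]$ and $M,\kappa,\Gamma>0$. Let $\mathcal P$ be the class of problems (1.1), with consistent starts, such that
$$\|A\|\le1,\qquad l_H+\sigma\le\kappa,\qquad\Psi(x_1,y_1)-\inf\Psi\le\Gamma,$$
$$\|g-g'\|\le M\|z-z'\|^\nu\qquad\text{for }g\in\partial F(z),\ g'\in\partial F(z').$$
For $\nu=0$, the last condition means $\|g-g'\|\le M$; this covers the standard SCAD penalty. The normalization of $A$ can be achieved by rescaling $F$. Put
$$S_\varepsilon=\kappa+\big(\kappa M\varepsilon^{\nu-1}\big)^{1/(1+\nu)}.$$

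**Corollary 3.1** *For each $\theta\in[0,\frac12)$ there are constants $C_1,C_2,C_3$, depending only on $\theta$, with the following property. Let $0<\varepsilon^2\le\kappa\Gamma$, $\beta=\tau=C_1S_\varepsilon$ and $\alpha=C_2\beta$. Then, on every problem in $\mathcal P$,*
$$\mathcal R_N\le\varepsilon^2\qquad\text{for all }N\ge C_3S_\varepsilon\Gamma/\varepsilon^2.$$

*Proof* Let $C_1\ge3$. Integration along a segment gives
$$F(z')\le F(z)+\langle g,z'-z\rangle+M\|z'-z\|^{1+\nu}\qquad(g\in\partial F(z)).$$
For $r\ge0$,
$$Mr^{1+\nu}\le\frac{(\beta r)^{1+\nu}\varepsilon^{1-\nu}}{C_1\kappa}\le\frac{\beta^2r^2+\varepsilon^2}{C_1\kappa}.$$
So Assumption A(i) holds with $L=2\beta^2/\kappa$ and $\delta=\varepsilon^2/(C_1\kappa)$.

Take $m=4K\beta/\kappa$. Then (3.2) holds and $\tau\ge3\sigma$. Conditions (3.3) and (3.24) hold for some $C_2$ that depends on $\theta$ but not on $C_1$. For $N\ge m$, Theorem 3.3 gives
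$$\mathcal R_N\lesssim\frac{C_1C_2S_\varepsilon\Gamma}N+\frac{C_2}{C_1}\varepsilon^2.$$
Choose $C_1$ large, and then $C_3$ large. The requirement $N\ge m$ is met because $\Gamma/\varepsilon^2\ge1/\kappa$. □

*Remark 3.2* For $\nu=1$ and $M=l_F\ge\kappa$, all three weights are of order $\sqrt{\kappa l_F}$, in contrast with (1.2). The iteration count is $O(\sqrt{\kappa l_F}\,\Gamma/\varepsilon^2)$. Assumption A then also holds with $\delta=0$, so these parameters satisfy the parameter conditions of Theorem 3.2 as well.

## 4 Examples and lower bounds

All examples are scalar. We use generating functions in a variable $t$, and put $D=1-t$. The operator $P$ becomes multiplication by
$$P=2\tau D(1+\theta t)=\tau_1D-\tau_2D^2,\qquad\tau_1=2\tau(1+\theta),\quad\tau_2=2\tau\theta .$$

**Example 4.1** (The second relaxed term is needed for small penalties) Let $A=0$, $F(z)=-\frac\sigma2z^2$, $H=\frac12x^2$, $G=\frac12y^2$ and $\tau\ge3\sigma>0$. Here $z$ models a direction orthogonal to the range of $A$. Theorem 3.2 gives convergence for every $\beta>0$.

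Now delete the term $2\tau(z_k-z_k^\circ)$ from the $u$-step, and start from $z_1=0$, $u_1=1$. Then $Pz_k-\sigma z_k=u_k$ and $\Delta u_k=-\beta z_k$, so
$$\sum_{k\ge2}z_kt^k=\frac{t^2}{\beta-\sigma D+DP}.$$
If $\beta<\sigma^2/(12\tau)$, the denominator is positive at $D=0$ and negative at $D=2\beta/\sigma<1$. There is thus a pole with $0<t<1$, and $(z_k)$ is unbounded for every $\alpha$.

**Example 4.2** (A quadratic family) Let $A>0$, $f>0$, $\mu>0$, and
$$F(z)=\tfrac f2z^2,\qquad H(x,y)=-\tfrac\rho2x^2+\ell xy,\qquad G(y)=\tfrac\mu2y^2.$$
Assume $\alpha+2\tau>\rho$, and take a consistent start with $x_1>0$ and $y_1=-\ell x_1/\mu$. Let $\mathsf X=\sum_{k\ge2}(x_k-x_1)t^k$, and define $\mathsf Y$ and $\mathsf Z$ likewise. Equations (3.22), (3.5) and (3.4), with $\sigma=0$, give
$$(\mu+P)\mathsf Y=-\ell t\mathsf X,\qquad(fD+P+\beta)\mathsf Z=\beta A(1-D^2)\mathsf X,\qquad\mathsf X=-\frac{\chi(0)x_1t^2}{D\chi(D)}, \tag{4.1}$$
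where
$$\chi(D)=\alpha D+P-\rho-\frac{\ell^2t}{\mu+P}+\beta A^2J(D),\qquad J(D)=\frac{f+\beta D+P(1+D-D^2)}{fD+P+\beta}.$$
We have $\chi(0)=fA^2-\rho-\ell^2/\mu$, and $\Psi$ is strongly convex exactly when $\chi(0)>0$.

**Theorem 4.1** (Necessity of the parameter scaling) *Let $0\le\theta<\frac12$, $\ell>0$, $l_F\ge4\beta$, $l_F>2\rho$ and $\alpha+2\tau>\rho$. Put $m_0=(l_F+\tau)/\beta$, and suppose that*
$$\alpha+3\tau<\frac34\rho m_0+\min\Big\{\frac{\ell^2m_0^2}{48\tau},\ \frac{l_Fm_0}8\Big\}. \tag{4.2}$$
*Then Example 4.2 contains a problem with $f=l_F$, $0<A<1$ and strongly convex $\Psi$ on which $\limsup_k|x_k|^{1/k}>1$.*

*Proof* Put $\varrho=\min\{\ell^2m_0/(12\tau),f/2\}$ and $\mu=\ell^2/\varrho$. First take $A^2=(\rho+\varrho)/f<1$. Then $\chi(0)=0$ and
$$\chi'(0)=\alpha+\tau_1+\varrho+\frac{\tau_1\varrho^2}{\ell^2}-(\rho+\varrho)\Big(\frac{f+\tau_1}\beta-\frac{\beta+\tau_1}f\Big).$$
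Since $f\ge4\beta$, the last bracket is at least $3m_0/4$, and $m_0\ge4$. Using $\tau_1\le3\tau$ and (4.2), we get
$$\chi'(0)\le\alpha+3\tau-\tfrac34\rho m_0-\tfrac14\varrho m_0<0.$$
Hence $\chi(D_0)<0$ for some $D_0\in(0,1)$. After a small increase of $A$, we have $\chi(0)>0>\chi(D_0)$. Now $\Psi$ is strongly convex, and by (4.1) the function $\mathsf X$ has a pole with $0<t<1$. □

*Remark 4.1* If also $\beta\tau\ge\ell^2$ and $l_F\ge\tau$, the minimum in (4.2) is its first entry. Convergence on all these problems then requires
$$\alpha+3\tau\ge\tfrac1{48}\big(\rho m_0+\ell^2m_0^2/\tau\big).$$
For convex $F$ and $\|A\|\le1$, Theorem 3.2 needs only $\alpha\ge C_\theta(\beta+\tau+\rho m_0+\ell^2m_0^2/\tau)$.

**Theorem 4.2** (Optimality of the tuning) *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon^2\le c_0\kappa\Gamma$. Let $\alpha,\beta,\tau>0$ and $0\le\theta<\frac12$ be arbitrary, subject to $\alpha+2\tau>\kappa$. Suppose that $N_0$ is a positive integer and that $\mathcal R_N\le\varepsilon^2$ for all $N\ge N_0$ on every problem in $\mathcal P$. Then*
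$$N_0\ge c_0S_\varepsilon\Gamma/\varepsilon^2.$$

The condition $\alpha+2\tau>\kappa$ says exactly that the $x$-subproblem is strongly convex throughout $\mathcal P$.

*Proof* Put $S=\alpha+\beta+\tau$, so that $S\ge\kappa/2$. It suffices to prove
$$N_0\gtrsim S\Gamma/\varepsilon^2\qquad\text{and}\qquad S^{1+\nu}\gtrsim\kappa M\varepsilon^{\nu-1}. \tag{4.3}$$
In both constructions $G=\frac12y^2$, $y_1=0$, and $H$ does not depend on $y$. Thus $y_k=0$, and we omit this variable.

*Step 1: large parameters make the method slow.* Let $F=0$. Let $H(x)=\frac\kappa2x^2$ for $|x|\le2\varepsilon/\kappa$, continued affinely as a $C^1$ function. Start at $x_1=\Gamma/(2\varepsilon)$. The initial gap is at most $\Gamma$, and $|H'|\le2\varepsilon$. If $c_0\le1/16$, then $R(x)\ge2\varepsilon$ for $x\ge x_1/2$. Write $v_k=\max_{j\le k}|\Delta x_j|$.

If $\beta<18\tau$, take $A=0$. Then (3.4) gives $(\alpha+\tau)v_k\le2\varepsilon$.

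If $\beta\ge18\tau$, take $A=1$. Equation (3.5) reads
$$(\beta+2\tau)z_k=2\tau(1-\theta)z_{k-1}+2\tau\theta z_{k-2}+\beta(2x_{k-1}-x_{k-2}).$$
By induction, $|\Delta z_k|\le3v_k$. Now (3.4) gives $(S-9\tau)v_k\le2\varepsilon$.

In both cases $v_k\le38\varepsilon/S$. Hence $R(x_k)\ge2\varepsilon$ as long as $k-1\le S\Gamma/(152\varepsilon^2)$. This proves the first part of (4.3).

*Step 2: an undamped mode.* We use Example 4.2 with $\ell=0$. Let $\gamma>0$ be a small absolute constant; implied constants do not depend on $\gamma$ until it is fixed in Step 4. Put
$$a=\alpha+\tau_1,\qquad s=\frac{\gamma\min\{\kappa,\beta\}}a,\qquad f=\frac{S^2}{\gamma^2\kappa}.$$
Since $\kappa<a\le3S$, the numbers $s$, $a/f$ and $\beta/(fs)$ are $O(\gamma)$. Also, $\tau_2\le a/3$.

Choose $\omega\in(0,\pi/2)$ with $2-2\cos\omega=s$, and let $D_0=1-e^{-i\omega}$. Then $|D_0|^2=s$ and $1/D_0=\frac12-\frac i2\cot\frac\omega2$. The numerator of $J(D_0)$ is $f(1+O(\gamma\sqrt s))$, and its denominator is $(f+\tau_1)D_0(1+O(\gamma\sqrt s))$. Thus
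$$J(D_0)=\frac f{(f+\tau_1)D_0}+O(\gamma).$$
The imaginary part of the equation $\chi(D_0)=0$ determines $\beta A^2$, and its real part then determines $\rho$:
$$\beta A^2=as\,(1+O(\gamma)),\qquad\rho=(a+\tau_2)s\,(1+O(\gamma)). \tag{4.4}$$
We choose these values. For small $\gamma$, they satisfy $0<A\le1$ and $0<\rho\le\kappa$.

*Step 3: the trajectory.* The real polynomial $(fD+P+\beta)\chi(D)/(fa)$ has degree at most four. Its coefficients differ by $O(\gamma)$ from those of $D^2(1-\tau_2D/a)$. It vanishes at $D_0$ and $\overline{D_0}$, so it factors as
$$(D^2-sD+s)\,r(D),\qquad r(D)=1-\frac{\tau_2}aD+O(\gamma),$$
where the error is understood coefficientwise. As $\tau_2/a\le1/3$, the Taylor coefficients of $1/r$ in $t$ have absolute sum $O(1)$. Moreover, $\chi(0)=fas\,r(0)/\beta>0$.

Since $D^2-sD+s=1-2t\cos\omega+t^2$, equations (4.1) become
$$\mathsf Z=-z_1(1-D^2)\mathsf W,\qquad\mathsf X=-\frac{z_1}{\beta A}(fD+P+\beta)\mathsf W,\qquad\mathsf W=\frac{t^2r(0)}{r(D)}\cdot\frac s{D(1-2t\cos\omega+t^2)}.$$
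The Taylor coefficients of the last fraction are
$$1-\frac{\cos((j+\frac32)\omega)}{\cos(\omega/2)},\qquad j\ge0.$$
Hence $\mathsf W$ has coefficients $O(1)$, and $D\mathsf W$ has coefficients $O(\sqrt s)$. Put
$$x_*=\frac{fz_1\sqrt s}{\beta A}\asymp\frac{fz_1}{\sqrt{a\beta}}\gtrsim\frac{fz_1}S .$$
Note that $x_1/x_*=\beta/(f\sqrt s)=O(\gamma)$. So there is an absolute constant $C\ge1$ with
$$|z_k|\le Cz_1,\qquad|x_k|\le Cx_*\qquad\text{for all }k.$$
The only poles of $\mathsf X$ in the closed unit disc are $1$ and $e^{\pm i\omega}$, and all are simple. The pole at $1$ contributes the constant $-x_1$. Evaluating the other factors at $D_0$ gives, for some phase $\phi$,
$$x_k=(1+O(\sqrt\gamma))\,x_*\cos(\omega k+\phi)+o(1).$$
The mean of $\cos^2(\omega k+\phi)$ is $1/2$. Therefore $|x_k|\ge x_*/4$ on a set of indices of lower density at least $1/3$.

*Step 4: truncation.* Continue $F$ affinely outside $|z|\le Cz_1$, and $H$ affinely outside $|x|\le Cx_*$, keeping both of class $C^1$. The subproblems are strongly convex and the optimality conditions still hold, so the trajectory is unchanged. The new $F$ is convex, and $F'$ is $\nu$-Hölder with constant $f(2Cz_1)^{1-\nu}$.

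For $|x|\le Cx_1$ we have $\Psi'(x)=\chi(0)x$. For $|x|\ge Cx_1$ we have $|AF'(Ax)|=CAfz_1$, while (4.4) gives
$$|H'(x)|\le\rho Cx_*=CAfz_1\cdot\frac{\rho\sqrt s}{\beta A^2}=O(\sqrt\gamma)\,CAfz_1.$$
Fix $\gamma$ so small that all the preceding requirements hold, $Cx_1\le x_*/8$, and $|H'|\le CAfz_1/2$. Then $\min\Psi=\Psi(0)=0$, and $|\Psi'(x)|\ge Afz_1/2$ for $|x|\ge x_*/8$.

By (4.4), $A^2\asymp\min\{1,\kappa/\beta\}\gtrsim\kappa^2/S^2$. Thus, whenever $|x_k|\ge x_*/4$,
$$R(x_k)\ge\min\{\kappa x_*/8,\ Afz_1/2\}\gtrsim\kappa fz_1/S\asymp Sz_1.$$
Choose $z_1=C'\varepsilon/S$, with an absolute constant $C'$ so large that $\liminf_N\mathcal R_N>\varepsilon^2$. The initial gap is at most $fz_1^2/2\lesssim\varepsilon^2/\kappa$, which is at most $\Gamma$ if $c_0$ is small.

By hypothesis, this problem is not in $\mathcal P$. Only the Hölder condition can fail, so
$$M<f(2Cz_1)^{1-\nu}\lesssim S^{1+\nu}\varepsilon^{1-\nu}/\kappa.$$
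This is the second part of (4.3). □

*Remark 4.2* (The weight $\tau$ must grow) Let $F$ be convex with $l_F\ge\kappa$, and keep $\tau=3\kappa$ fixed.

Theorem 3.3 applies with $\beta=(\kappa l_F^2)^{1/3}$, $m\asymp(l_F/\kappa)^{1/3}$ and $\alpha=C_\theta\beta$. It gives the complexity $O((\kappa l_F^2)^{1/3}\Gamma/\varepsilon^2)$.

Conversely, Theorem 4.1 with $\rho=0$ and $\ell=\kappa$ shows that avoiding exponential growth requires $\alpha+\beta+\tau\gtrsim(\kappa l_F^2)^{1/3}$. Step 1 above then gives a matching lower bound. For this fixed $\tau$, the best exponent of $l_F$ is therefore exactly $2/3$.

## 5 Conclusion

The second relaxed term allows the weight $\tau$ to absorb the nonconvexity of $F$, so the penalty needs no positive lower bound. The smoothness of $F$ then restricts the parameters through the ratio $(l_F+\tau)/\beta$. With all three weights of the same order, the unmodified method has complexity of order $S_\varepsilon\Gamma/\varepsilon^2$ on $\mathcal P$. No constant tuning with $0\le\theta<1/2$ and $\alpha+2\tau>\kappa$ has a better order.

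The lower bounds concern Algorithm 3.1 and the mean-square measure $\mathcal R_N$; they are not oracle lower bounds. The constant $K$ has not been optimized, so the results give scaling laws rather than numerical parameter values. We do not know whether the term $m\sigma^2/\beta$ in (3.3) is necessary.
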